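# When left-truncation hides an independent covariate from concordance screening: sharp thresholds for small effects

Claude

*Autonomous unpublished manuscript*

**Keywords:** Biased sampling; Concordance index; Crossing hazards; Local limit theorem; Sure screening property

**Abstract.** Concordance screening of left-truncated and right-censored data compares lifetimes inside a time window, and its theory assumes that no active covariate has a vanishing signal there. We ask what it takes for left-truncation alone to cancel a signal. The covariates are independent and each moves the linear predictor by at most $b$; their distributions are otherwise arbitrary. We find two sharp thresholds as $b\to0$. If the window opens at a fixed quantile of the lifetime and may close anywhere, the least number of active covariates that permits cancellation is asymptotic to an explicit multiple of $be^{2\pi^2/b}$ under the Cox model, and of $b^2e^{4\pi^2/b}$ under the logistic model. If the window never closes, then under the Cox model no number of covariates permits cancellation until the surviving fraction falls to $\exp[-\{2\pi^2+o(1)\}/\{b^2\log(1/b)\}]$, at which point fewer than $1/b$ binary covariates suffice. For small $b$ and windows containing a fixed share of the failures, we also determine the size of the signals, which replaces the usual signal assumption by a condition on the coefficients.

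## 1. Introduction

Left-truncated and right-censored (LTRC) data arise when subjects enter a study only if they survive until recruitment. For such data, Hartman et al. (2023) constructed a weighted concordance index (C-index) on a window $(\tau_A,\tau_C)$, whose limit is free of the truncation and censoring distributions. Chen (2024), following Ma et al. (2017), turned this index into a marginal signal $\rho_k$ for screening ultrahigh-dimensional covariates.

The sure screening property of Chen (2024) assumes that the signals of active covariates are not small. Conditions of this kind go back to Fan and Lv (2008), and they are usually read as restrictions on the correlation among covariates. For right-censored data, for example, Gorst-Rasmussen and Scheike (2013) derived such a condition from a covariance condition and a linearity property of the design. With independent covariates one expects no difficulty. In the models below, right-censoring alone indeed cannot cancel the signal of an independent covariate.

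Left-truncation is different, because it retains only survivors. Selection of survivors can make population hazards cross (Vaupel and Yashin, 1985; Aalen, 1988). The effect has been quantified for parametric frailty families (Stensrud et al., 2017; Post et al., 2024) and by simulation (Bifenzi and Jacqmin-Gadda, 2026). Crossing can be excluded by shape conditions on the omitted part of the predictor, such as log-concavity, through closure theorems for increasing failure rates (e.g., Lynch, 1999). Those conditions fail for discrete covariates such as genotypes. We know of no earlier result that determines how many bounded independent covariates, or how much truncation, a cancellation requires.

In this paper we determine both quantities, with their leading constants, as the bound on the individual effects tends to zero. The number of covariates is found for the Cox and logistic models, and the amount of truncation for the Cox model. Binary covariates with a common effect are extremal, since their sum lies on a lattice and leaves a small oscillation in the hazard. Oscillation of smoothed Bernoulli sums was studied by Bobkov and Marsiglietti (2019). Our main task is to show that no other distributions cause cancellation sooner. We use exponential tilting (Daniels, 1954) and characteristic function bounds of the type introduced by Esseen (1968).

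Section 2 describes the data and the signal. Section 3 states the results, and Section 4 proves them. Section 5 gives a numerical illustration, and Section 6 discusses limitations. Technical lemmas are collected in the Appendix.

## 2. Preliminary

### 2.1. Data structure

Let $\widetilde T$, $\widetilde A$ and $\mathbf X=(X_{(1)},\ldots,X_{(p)})^\top$ be the lifetime, truncation time and covariates in the population. A subject is recruited if $\widetilde T\ge\widetilde A$, and its times are then written $(T,A)$. With residual censoring time $C$, we observe $n$ independent copies of $(Y,\delta,A,\mathbf X)$, where $Y=\min(T,A+C)$ and $\delta=\mathbb I(T\le A+C)$. We assume:

(A1) $\widetilde A$ is independent of $(\widetilde T,\mathbf X)$;

(A2) $C$ is independent of $(\widetilde A,\widetilde T,\mathbf X)$.

The lifetime follows the transformation model
$$g(\widetilde T)=W-\mathbf X^\top\boldsymbol\beta ,$$
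where $g:(0,\infty)\to\mathbb R$ is an increasing bijection and $W$ is independent of $\mathbf X$. Write $M(z)=Ee^{zW}$. We consider the two error laws in the simulations of Chen (2024):

(M1) the Cox model, with $P(W>w)=\exp(-e^w)$ and $M(z)=\Gamma(1+z)$;

(M2) the logistic model, with $P(W>w)=1/(1+e^w)$ and $M(z)=\pi z/\sin(\pi z)$.

Model (M2) is the proportional odds model, and for $g=\log$ it is the logistic accelerated failure time model. The active set is $\mathcal I=\{k:\beta_k\neq0\}$. Put $q=|\mathcal I|$ and $Z_k=\beta_kX_{(k)}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2. Overview of the C-index signal

Let $\widehat G$ estimate $G(t)=P(\widetilde A\le t\le\widetilde A+C)$. The statistic of Chen (2024) is
$$\widehat\rho_k=\frac{\sum_{i\ne j}\widehat w_{ij}(X_{i,(k)}-X_{j,(k)})}{\sum_{i\ne j}\widehat w_{ij}},\qquad \widehat w_{ij}=\frac{\mathbb I(\tau_A<Y_i<Y_j,\ Y_i<\tau_C,\ \delta_i=1,\ A_j\le Y_i)}{\widehat G(Y_i)^2}.$$
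Let primes denote an independent copy, and put $\mathcal E=\{\tau_A<\widetilde T<\widetilde T',\ \widetilde T<\tau_C\}$. Suppose that $G>0$ on the window, and let $w_{ij}$ be the weight with $G$ in place of $\widehat G$. Integrating out the truncation and censoring times gives, for bounded $F$,
$$E\{w_{ij}F(\mathbf X_i,\mathbf X_j)\}=P(\widetilde T\ge\widetilde A)^{-2}\,E\{F(\mathbf X,\mathbf X')\mathbb I(\mathcal E)\}.\tag{1}$$
The population signal is therefore
$$\rho_k=E(X_{(k)}-X'_{(k)}\mid\mathcal E).$$
We call an active covariate *hidden* if $\rho_k=0$ and *reversed* if $\beta_k\rho_k<0$.

Suppose that the covariates are independent, and fix $k\in\mathcal I$. Put $R=-\sum_{j\ne k}Z_j$, and let $S$, $f$ and $h=f/S$ be the survivor function, density and hazard of $W+R$. Given $Z_k=z$, the survivor function of $g(\widetilde T)$ is $S(\cdot+z)$. Put $y_A=g(\tau_A)$ and $y_C=g(\tau_C)$. Exchanging the two subjects yields
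$$\beta_k\rho_k\,P(\mathcal E)=E\{(Z_k-Z_k')_+\,J(y_A+Z_k',\,y_C+Z_k',\,Z_k-Z_k')\},\tag{2}$$
where, with $D(u)=S(u)-S(u+d)$,
$$J(u_0,u_1,d)=\int_{u_0}^{u_1}S(u)S(u+d)\{h(u+d)-h(u)\}\,du=\big[SD\big]_{u_0}^{u_1}+2\int_{u_0}^{u_1}fD .\tag{3}$$
The second form holds because the integrand equals $SD'+fD$.

The only negative term in the second form is $-S(u_0)D(u_0)$, and it vanishes when $\tau_A=0$. Thus an independent covariate can be hidden or reversed only through left-truncation.

## 3. Main results

### 3.1. Two sharp thresholds

We work under two conditions:

(C1) In the population, $X_{(1)},\ldots,X_{(p)}$ are independent and non-degenerate.

(C2) Each $Z_k$ takes its values in an interval of length $b$.

Condition (C1) removes cancellation due to correlation, and it gives $\rho_k=0$ for $k\notin\mathcal I$. Under (M1), Condition (C2) says that no single covariate has a hazard ratio above $e^b$ between any two of its values. The combined effect of the covariates is unrestricted.

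Put $\omega=2\pi/b$. For $r\in(0,1)$, let $x_r=\Phi^{-1}(r)$, and let $e_r=\phi(x_r)/(1-r)-x_r>0$ be the normal mean residual life at $x_r$. Define
$$q_0=\left\{\frac{e_r}{2\pi|M(i\omega)|}\right\}^2 .$$
As $b\to0$,
$$q_0\sim\frac{e_r^2}{16\pi^4}\,b\,e^{2\pi^2/b}\ \text{ under (M1)},\qquad q_0\sim\frac{e_r^2}{64\pi^6}\,b^2e^{4\pi^2/b}\ \text{ under (M2)}.$$

**Theorem 3.1.** *Consider (M1) or (M2), and fix $r,\varepsilon\in(0,1)$. For all sufficiently small $b$, the following statements hold among models satisfying (C1), (C2) and $P(\widetilde T\le\tau_A)=r$.*

*(a) preservation of signs: If $q\le(1-\varepsilon)q_0$, then $\beta_k\rho_k>0$ for every $k\in\mathcal I$ and every $\tau_C\in(\tau_A,\infty]$.*

*(b) sharpness: Some model with $q\le(1+\varepsilon)q_0$ binary active covariates has a hidden covariate for some $\tau_C$. The same is true with "reversed" in place of "hidden".*

The proof works with $h'$ near $y_A$. It therefore also shows that $q_0$ is the threshold for a marginal hazard ratio to point the wrong way at the $r$th quantile of the lifetime.

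The windows used in part (b) are short. For a window that never closes, the number of covariates no longer matters, and the threshold concerns the amount of truncation. Put
$$L=-\log P(\widetilde T>\tau_A),\qquad L_0=\frac{2\pi^2}{b^2\log(1/b)}.$$

**Theorem 3.2.** *Consider (M1) with $\tau_C=\infty$, and fix $\varepsilon\in(0,1)$. For all sufficiently small $b$, the following statements hold among models satisfying (C1) and (C2).*

*(a) preservation of signs: If $L\le(1-\varepsilon)L_0$, then $\beta_k\rho_k>0$ for every $k\in\mathcal I$, however large $q$ is.*

*(b) sharpness: Some model with fewer than $1/b$ binary active covariates and $L\le(1+\varepsilon)L_0$ has a hidden covariate. The same is true with "reversed" in place of "hidden".*

### 3.2. Sure screening property

Screening needs the size of the signals as well as their signs. Put $\sigma_\beta^2=1+\operatorname{var}(\mathbf X^\top\boldsymbol\beta)$.

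**Theorem 3.3.** *For each $\varepsilon\in(0,1)$ there are $b_0,c_0>0$, depending only on $\varepsilon$, with the following property. Suppose that (M1) or (M2) holds, that (C1) and (C2) hold with $b\le b_0$, and that $P(\tau_A<\widetilde T<\tau_C)\ge\varepsilon$.*

*(a) the size of the signals: There is $\kappa\ge c_0/\sigma_\beta$ such that, for all $k$,*
$$|\rho_k-\kappa\beta_k\operatorname{var}(X_{(k)})|\le\varepsilon\kappa|\beta_k|\operatorname{var}(X_{(k)}).$$

*(b) the sure screening property: Let the model vary with $n$, with $p\ge2$. Assume (A1) and (A2), that the covariates are uniformly bounded, and that on the window $G$ is uniformly bounded away from zero and $\sup|\widehat G/G-1|=O_p(n^{-1/2})$. If*
$$\sqrt{\frac{n}{\log p}}\ \min_{k\in\mathcal I}\frac{|\beta_k|\operatorname{var}(X_{(k)})}{\sigma_\beta}\to\infty,$$
*then, with probability tending to one, the $q$ largest values of $|\widehat\rho_k|$ are exactly those with $k\in\mathcal I$, and each such $\widehat\rho_k$ has the sign of $\beta_k$.*

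Here the lower bound on the marginal signals is derived from the coefficients. It needs no shape condition on the covariate distributions and no bound on $q$.

## 4. Proofs of the theorems

### 4.1. Conventions and wide windows

We argue along arbitrary sequences of models with $b\to0$, with an active index $k$ chosen in each, and pass to subsequences freely. Except in the two constructions, we center every $Z_j$, which only shifts $g$. The letter $c$ denotes positive constants.

Put $V=\operatorname{var}(R)$, $\sigma=(1+V)^{1/2}$ and $K(\theta)=\log Ee^{\theta R}$. Let $R_\theta$ have the law of $R$ reweighted by $e^{\theta R}$. It is again a sum of independent variables of range at most $b$, with mean $K'(\theta)$ and variance $V_\theta=K''(\theta)$. The third central moment of each summand is at most $b$ times its variance in absolute value. Hence $|K'''|\le bK''$, and
$$V_t\le e^{b|t-\theta|}V_\theta\quad\text{for all real }t,\theta.\tag{4}$$

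We may assume that $V\to V_\infty\in[0,\infty]$, and that $y_A/\sigma\to x_A$ and $y_C/\sigma\to x_C$ in $[-\infty,\infty]$. By Lemma A.2, $\sigma f(\sigma\,\cdot)$ converges to a density $\nu_\infty$ uniformly, and hence also in $L^1$. Let $S_\infty$ and $h_\infty$ be its survivor function and hazard. Since $|Z_k|\le b$, the law of $g(\widetilde T)/\sigma$ also converges to $\nu_\infty$.

Moreover, $\sigma D(\sigma x)/d\to\nu_\infty(x)$ uniformly in $x$ and $0<d\le b$. The second form of (3) then gives, uniformly in $|z|\le b$ and $0<d\le b$,
$$\frac\sigma dJ(y_A+z,y_C+z,d)\to\big[S_\infty\nu_\infty\big]_{x_A}^{x_C}+2\int_{x_A}^{x_C}\nu_\infty^2=\int_{x_A}^{x_C}S_\infty^2h_\infty'.$$
Note that $E(Z_k-Z_k')_+^2=\operatorname{var}(Z_k)$. If $x_A<x_C$, then (2) and Lemma A.2(iii) yield
$$\frac{\sigma\rho_k}{\beta_k\operatorname{var}(X_{(k)})}\to\kappa_\infty=\frac{2\int_{x_A}^{x_C}S_\infty^2h_\infty'}{S_\infty(x_A)^2-S_\infty(x_C)^2}>0.\tag{5}$$

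### 4.2. Proof of Theorem 3.1

**Proof of (a).** Here $x_A$ is the $r$th quantile of $\nu_\infty$, so it is finite. If $x_C>x_A$, then (5) applies. If $x_C=x_A$, then by (2) and (3) it suffices to show that $h'(u)>0$ eventually, for every sequence $u$ with $u/\sigma\to x_A$.

If $V_\infty<\infty$, Lemma A.2 with $\theta=0$ gives $\sigma^2h'(u)\to h_\infty'(x_A)>0$.

If $V_\infty=\infty$, then $x_A=x_r$. Take $\theta=x_r/\sigma$. By (4), $V_\theta\sim V$ and $K'(\theta)=u+o(\sigma)$. The function $e^{\theta y}f(y)$ is proportional to the density of $W_\theta+R_\theta$, with $W_\theta$ as in Lemma A.2. Apply that lemma to $R_\theta-K'(\theta)$, at a point tending to zero. Since $\phi'(0)=0$,
$$\left|x_r+\sigma\frac{f'(u)}{f(u)}\right|\le o(1)+\{2+o(1)\}\,\sigma\omega\,|M(\theta+i\omega)|.\tag{6}$$

If $\sigma\le\omega$, the right side tends to zero by (A.1). If $\sigma>\omega$, then $\omega^\theta\to1$, so $|M(\theta+i\omega)|\sim|M(i\omega)|$. Also $V\le qb^2/4$ gives $2\sigma\omega\le\{2\pi+o(1)\}\sqrt q$. In both cases the right side of (6) is at most $\sqrt{1-\varepsilon}\,e_r+o(1)$.

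Finally, $h'/h=f'/f+h$ and $\sigma h(u)\to\phi(x_r)/(1-r)$. Therefore
$$\sigma h'(u)/h(u)\ge e_r(1-\sqrt{1-\varepsilon})-o(1)>0 .$$

**Proof of (b).** Fix $\eta\in(0,1/8)$ with $\sqrt{1+\varepsilon}\cos(4\pi\eta)>1$. Let $Z_k$ be uniform on $\{0,d\}$ with $d=\eta b$. Let $R/b$ be binomial with $m=\lfloor(1+\varepsilon)q_0\rfloor-1$ trials and success probability $\pi_0$. Choose $y_A$ within $b$ of $mb/2$ so that
$$-iM(i\omega)e^{-i\omega y_A}=-|M(i\omega)|,$$
and put $y_C=y_A+d$.

By continuity and the law of large numbers, we can choose $\pi_0\to1/2$ so that $P(\widetilde T\le\tau_A)=r$. The central limit theorem then gives $(y_A-ER)/\sqrt V\to x_r$. Moreover, $2\sqrt V\omega|M(i\omega)|\to\sqrt{1+\varepsilon}\,e_r$.

For $u\in[y_A,y_A+b]$, we evaluate
$$f'(u)=\frac1{2\pi}\int(-it)M(it)\,Ee^{itR}\,e^{-itu}\,dt .$$
The factor $Ee^{itR}$ has period $\omega$. By Lemma A.1(i) and (A.1), points farther than $V^{-1/4}$ from $\omega\mathbb Z$ contribute $O(e^{-c\sqrt V})$. On each remaining interval, rescale by $\sqrt V$ and use the central limit theorem, with Lemma A.1(i) for domination. The contributions to $Vf'(u)$ are as follows, uniformly in $u$.

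- The interval at $0$ gives $-x_r\phi(x_r)+o(1)$.
- On the interval at $\omega$ we have $tM(it)\sim\omega M(i\omega)$, because $M'/M=O(\log\omega)$ there and $V$ is exponentially large in $\omega$. The intervals at $\pm\omega$ thus give $-\sqrt{1+\varepsilon}\,e_r\phi(x_r)\cos\{\omega(u-y_A)\}+o(1)$.
- The other intervals give $o(\sqrt V\omega|M(i\omega)|)=o(1)$ in total, by (A.1).

Lemma A.2 gives $\sqrt Vf(u)\to\phi(x_r)$ and $S(u)\to1-r$. Consequently,
$$\sqrt V\,h'(u)/h(u)=e_r\big[1-\sqrt{1+\varepsilon}\cos\{\omega(u-y_A)\}\big]+o(1).$$
This is negative on $[y_A,y_A+2d]$, so covariate $k$ is reversed by (2) and (3).

Now replace $R$ by $\lambda R$ with $0\le\lambda\le1$, keeping $y_A$ at the $r$th quantile and $y_C=y_A+d$. Then $\beta_k\rho_k$ is continuous in $\lambda$. It is positive at $\lambda=0$, because $W$ has a strictly increasing hazard. It therefore vanishes at some $\lambda\in(0,1)$. □

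### 4.3. Proof of Theorem 3.2

**Proof of (a).** If $L$ stays bounded, then $x_A<\infty=x_C$ and (5) applies. So let $L\to\infty$. By (2), it suffices to show that $J(u,\infty,d)>0$ eventually, whenever $0<d\le b$ and $u=y_A+z$ with $z$ in the support of $Z_k$.

Under (M1), $S(y)=E\exp(-e^{y-R})$, and Jensen's inequality gives $S(y+b)\ge S(y)^{e^b}$. Since $e^{-L}=ES(y_A+Z_k)$, the number $\ell=-\log S(u)$ lies between $e^{-b}L$ and $e^bL$. Thus $\ell\to\infty$ and $\ell\le\{1-\varepsilon+o(1)\}L_0$.

*Choose the tilt:*

Let $\Psi=\Gamma'/\Gamma$. The function $\Psi+K'$ increases from $-\infty$ to $\infty$ on $(0,\infty)$, so there is $\theta>0$ with $\Psi(\theta)+K'(\theta)=u$. Define
$$\nu(x)=\frac{e^{\theta(u+x)}S(u+x)}{\Gamma(\theta)e^{K(\theta)}}.\tag{7}$$
This is a density with mean zero, variance $\sigma_\theta^2=\Psi'(\theta)+V_\theta$, and characteristic function
$$\chi(t)=e^{-itu}\,\frac{\Gamma(\theta+it)}{\Gamma(\theta)}\,Ee^{itR_\theta}.$$

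Markov's inequality gives $S(u)\le e^{-\theta u}\Gamma(1+\theta)e^{K(\theta)}$, that is,
$$\ell\ge\{\theta\Psi(\theta)-\log\Gamma(1+\theta)\}+\int_0^\theta tV_t\,dt .$$
The term in braces is at least $-1$ by convexity of $\log\Gamma$, and it is asymptotic to $\theta$ as $\theta\to\infty$. By (4), the integral is at least $c\,\theta\min(\theta,1/b)V_\theta$. Hence
$$\theta\le\{1+o(1)\}\ell,\qquad\theta\min(\theta,1/b)V_\theta=O(\ell).\tag{8}$$

We also have
$$b/\sigma_\theta\to0,\qquad\theta\sigma_\theta\to\infty.\tag{9}$$
The first claim follows from $\sigma_\theta^2\ge1/\theta$ and (8). Suppose that the second fails along a subsequence. Then $\theta\le\theta^2\sigma_\theta^2$ is bounded, and (4) gives $u\le\log\theta+e^{b\theta}\theta V_\theta\le c\sigma$. By Lemma A.2, $S(u)$ is then bounded away from zero, contradicting $\ell\to\infty$.

By (9), Lemma A.3(i) and the Lindeberg theorem, $\chi(t/\sigma_\theta)\to e^{-t^2/2}$ for every $t$.

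*Express $J$ in frequencies:*

By (3) and (7), $J(u,\infty,d)$ is a positive multiple of
$$\int_0^\infty e^{-2\theta x}\{\nu'(x)\nu(x+d)-\nu(x)\nu'(x+d)\}\,dx .$$
Insert the inversion formula for both factors, integrate in $x$, and symmetrize in the two frequencies. With $\operatorname{sinc}x=\sin x/x$, this shows that $J(u,\infty,d)$ is a positive multiple of
$$\mathcal J=\sigma_\theta^4\iint\chi(s)\chi(t)\,\frac{2\theta(s-t)^2}{2\theta+i(s+t)}\,e^{-i(s+t)d/2}\operatorname{sinc}\frac{(s-t)d}2\,ds\,dt .$$
After the substitution $(s,t)\mapsto(s,t)/\sigma_\theta$, the integrand converges pointwise to $(s-t)^2e^{-(s^2+t^2)/2}$ by (9). We prove that $\mathcal J\to4\pi$, the integral of this limit.

Suppose first that $V_\theta\le\sigma_\theta^2/2$. Then $\theta^2\sigma_\theta^2\le2(1+\theta)$, so $\theta\to\infty$ and eventually $\theta\sigma_\theta^2\le4$ and $\sigma_\theta\le1$. Lemma A.3(ii) gives $|\chi(t/\sigma_\theta)|\le\exp\{-t^2/(8+2|t|)\}$, and dominated convergence applies.

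From now on let $V_\theta>\sigma_\theta^2/2$. Fix $\eta\in(0,1/2)$ with $(1-\eta)^2/(1-\varepsilon)>1+\eta$, and put $\Omega=(1-\eta)\omega$.

*Examine the low frequencies:*

For $|t|\le\Omega$, Lemma A.1(i) gives $|\chi(t)|\le\exp(-\eta^2\sigma_\theta^2t^2/\pi^2)$. The square $[-\Omega,\Omega]^2$ therefore contributes $4\pi+o(1)$ to $\mathcal J$.

*Examine the high frequencies:*

For $|t|\le|s|$, the relations $(s-t)^2\le4s^2$ and $(s-t)^2=(s+t)^2-4st$ give
$$\left|\frac{2\theta(s-t)^2}{2\theta+i(s+t)}\right|\le4|s|\min(|s|,\theta)+4|st|.$$
Put
$$\mathcal R=\sigma_\theta^3\int_{|s|>\Omega}|s|\min(|s|,\theta)|\chi(s)|\,ds .$$
By (9), eventually $\sigma_\theta^{j+1}\int_{|s|>\Omega}|s|^j|\chi|\le\mathcal R$ for $j=0,1$. The same expressions over $|s|\le\Omega$ are $O(1)$. The region outside the square thus contributes $O(\mathcal R+\mathcal R^2)$, and it remains to show that $\mathcal R\to0$.

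Split $[\Omega,\infty)$ into consecutive intervals $I_0,I_1,\ldots$ of length $\omega/2$. With $a_\theta$ as in Lemma A.3, Lemma A.1(ii) gives
$$\mathcal R=O(\sigma_\theta^2)\sum_{j\ge0}\ \sup_{s\in I_j}s\min(s,\theta)a_\theta(s).$$

If $\theta\le b^{-3/2}$, the second bound in Lemma A.3(ii) gives $s\min(s,\theta)a_\theta(s)\le\theta^2e^{-c\sqrt b\,s}$ for $s\ge\Omega$. By (8), $\theta^2\sigma_\theta^2=O(b^{-3})$. Hence $\mathcal R=O(b^{-3}e^{-c/\sqrt b})\to0$.

If $\theta>b^{-3/2}$, put
$$B=\frac{\Omega^2}{2(\theta+\Omega)}\sim\frac{(1-\eta)^2\omega^2}{2\theta}.$$
Since $\omega^2/2=L_0\log(1/b)$, (8) and the choice of $\eta$ give $B\ge(1+\eta)\log(1/b)$ eventually. The first bound in Lemma A.3(ii) gives $a_\theta(s)\le e^{-Bs/\Omega}$ for $s\ge\Omega$, so $\mathcal R=O(\sigma_\theta^2\omega^2e^{-B})$. By (8),
$$\sigma_\theta^2\omega^2=O(b\ell\omega^2/\theta)=O(b\ell B)=O(B/b).$$
Thus $\mathcal R=O(Be^{-B}/b)\to0$. This proves (a).

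**Proof of (b).** Put $\theta=(1+\varepsilon/2)L_0$ and $\alpha=e^{-\omega^2/(2\theta)}=b^{1/(1+\varepsilon/2)}$. Take an even integer $m\sim b^{-\zeta}$, where $1/(1+\varepsilon/2)<\zeta<1$. Then $m\alpha\to\infty$ and $mb\to0$.

Let $R$ be a sum of $m$ independent variables, each equal to $b/2$ with probability $1/(1+e^{\theta b})$ and to $-b/2$ otherwise. The summands of $R_\theta$ are symmetric. For $u=\Psi(\theta)$, the density (7) therefore has
$$\chi(t)=\gamma(t)\cos^m(bt/2),\qquad\gamma(t)=e^{-it\Psi(\theta)}\Gamma(\theta+it)/\Gamma(\theta).$$
Put $\mu=(2\pi)^{-1}\int_{-\omega/2}^{\omega/2}\cos^m(bt/2)\,dt$, which is of order $\omega/\sqrt m$.

Consider the inversion formula for $\nu^{(j)}(x)$, where $j=0,1,2$ and $0\le x\le b$. At distance more than $\omega m^{-1/4}$ from $\omega\mathbb Z$, the cosine factor is at most $e^{-c\sqrt m}$. By Lemma A.3(ii), this region contributes less than any power of $b$. The remaining intervals contribute as follows.

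- At $0$, Lemma A.3(i) gives $\gamma\to1$. The contribution is $\mu\{1+o(1)\}$ for $j=0$, and $O(\mu\omega^jm^{-j/2})$ in general.
- At $\pm\omega$, the same lemma gives $\gamma\sim\alpha$, because $\omega^3/\theta^2\to0$ and $m^{-1/4}\omega^2/\theta\to0$. The contribution is $-2\mu\omega^2\alpha\{\cos\omega x+o(1)\}$ for $j=2$, and $O(\mu\omega^j\alpha)$ in general.
- At $l\omega$ with $|l|\ge2$, Lemma A.3(ii) gives $|\gamma|\le\alpha^{3|l|/4}$. The total contribution is $o(\mu\omega^j\alpha)$.

Since $h(u+x)=\theta-\nu'(x)/\nu(x)$ and $m\alpha\to\infty$, we obtain, uniformly in $0\le x\le b$,
$$h(u+x)\sim\theta,\qquad h'(u+x)=2\omega^2\alpha\{\cos\omega x+o(1)\}.$$

Let $Z_k$ be uniform on $\{0,d\}$ with $d=b/16$, and take $y_A=u+3b/8$. On $[y_A,y_A+4d]$ we eventually have $h'\le-\omega^2\alpha$ and $h\ge\theta/2$. Hence
$$J(y_A,y_A+3d,d)\le-\omega^2d^2\alpha\,S(y_A+2d)^2,$$
$$J(y_A+3d,\infty,d)\le S(y_A+3d)^2\le e^{-\theta d}S(y_A+2d)^2 .$$
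Because $\omega d=\pi/8$ and $e^{-\theta d}=o(\alpha)$, the sum is negative. Covariate $k$ is therefore reversed.

Replacing $R$ by $\lambda R$, now with $y_A$ fixed, gives a hidden covariate for some $\lambda\in(0,1)$ as before. For every $\lambda\in[0,1]$, each subject has cumulative hazard at most $e^{y_A+d+mb/2}$ at $\tau_A$. Thus $L\le\theta e^{b+mb/2}\le(1+\varepsilon)L_0$ and $q=m+1<1/b$ for small $b$. □

### 4.4. Proof of Theorem 3.3

**Proof of (a).** If no $b_0,c_0$ work, take a sequence of counterexamples with $b_0=c_0\to0$. The window has probability at least $\varepsilon$, so $x_A<x_C$. Since $|\sigma^2-\sigma_\beta^2|\le b^2/4$, the limits $V_\infty$, $x_A$ and $x_C$ do not depend on the choice of $k$. Hence (5) holds uniformly over $k\in\mathcal I$. The claim then holds eventually with $\kappa=\kappa_\infty/\sigma_\beta$, which is a contradiction.

**Proof of (b).** First use the weights $w_{ij}$. After division by $n(n-1)$, the numerators and the denominator of $\widehat\rho_k$ are U-statistics of order two with kernels bounded by a constant $c$. Each deviates from its mean by more than $t$ with probability at most $2\exp\{-\lfloor n/2\rfloor t^2/(2c^2)\}$ (Hoeffding, 1963). By (1), the denominator has mean at least $P(\mathcal E)\ge\varepsilon^2/2$.

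Passing to $\widehat w_{ij}$ multiplies the weights by factors that are uniformly $1+O_p(n^{-1/2})$. A union bound gives
$$\max_k|\widehat\rho_k-\rho_k|=O_p\big(\sqrt{\log p/n}\big).$$
By (a), this is $o_p(\min_{k\in\mathcal I}|\rho_k|)$, while $\rho_k=0$ for $k\notin\mathcal I$. □

## 5. Numerical illustration

Two covariates can cause cancellation if one effect is large. Take (M1) with unit baseline hazard and $\tau_C=\infty$. Let $X_{(1)}$ be Bernoulli(0.5) with hazard ratio 2, and let $X_{(2)}$ be an independent Bernoulli(0.9) variable with hazard ratio 10.

A pair of subjects with rates $\lambda$ and $\lambda'$ contributes $e^{-(\lambda+\lambda')\tau_A}(\lambda-\lambda')/(\lambda+\lambda')$ to (3). With $w=e^{-9\tau_A}$, the signal $\rho_1$ is therefore a positive multiple of
$$\tfrac13-6w+\tfrac{57}7w^2+27w^3 .$$
This polynomial is negative at $w=0.30$ and positive at $w=0.31$. A covariate that doubles every subject's hazard is thus hidden for a value of $\tau_A$ at which 23% to 24% of the population is still alive.

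Table 1 shows how quickly $q_0$ grows as the effects shrink. Its entries evaluate the asymptotic threshold and are not proved bounds at these values of $b$.

**Table 1.** Values of $q_0$ when the window opens at the median.

| $b$ | (M1) | (M2) |
|---|---|---|
| $2$ | $16$ | $1.5\times10^4$ |
| $1$ | $1.5\times10^5$ | $1.4\times10^{12}$ |
| $\log2$ | $6.6\times10^8$ | $2.7\times10^{19}$ |

## 6. Discussion

Left-truncation can violate the signal assumption of concordance screening even when the covariates are independent. When all effects are small, Theorems 3.1 and 3.2 show that this requires an extreme configuration, and they locate the boundary. At a fixed level of truncation, and with a window containing a fixed share of the failures, cancellation requires at least one effect that is not small. No accumulation of small independent effects can produce it.

Theorem 3.3(a) also shows that the signal is proportional to $\beta_k\operatorname{var}(X_{(k)})$ for discrete and continuous covariates alike. This suggests that the weak detection of the Bernoulli covariate in Chen (2024) may reflect its variance of $1/4$ rather than ties. That simulation design lies outside our conditions, so this is only a suggestion.

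Our thresholds are asymptotic in $b$, and we give no numerical value for $b_0$. We have not treated dependent covariates or the analogue of Theorem 3.2 under (M2).

## Appendix. Technical lemmas

In the first two lemmas, $R=\sum_jR_j$ is a finite sum of independent variables, each in an interval of length $b$, and $V=\operatorname{var}(R)$. Put
$$\psi(t)=\exp\Big\{-\tfrac12\sum_j\big(1-|Ee^{itR_j}|^2\big)\Big\}.$$
The inequality $x\le e^{x-1}$ gives $|Ee^{itR}|\le\psi(t)\le1$.

**Lemma A.1.** *Let $V>0$.*

*(i) For $|t|\le\omega$,*
$$\psi(t)\le\exp\{-V(1-\cos bt)/b^2\}\le\exp\{-2V\min(|t|,\omega-|t|)^2/\pi^2\}.$$

*(ii) The integral of $\psi$ over any interval of length $\omega/2$ is at most $8/\sqrt V$.*

*(iii) If $b\to0$ and $V\to\infty$, then $\int\psi(t)e^{-|t-\omega|}dt\le\{\sqrt{2\pi}+o(1)\}/\sqrt V$.*

*Proof.* Let $D_j=R_j-R_j'$, so that $|D_j|\le b$ and $|Ee^{itR_j}|^2=E\cos tD_j$. Concavity of the sine on $[0,\pi]$ gives $1-\cos tD_j\ge(D_j/b)^2(1-\cos bt)$ for $|t|\le\omega$. Taking expectations proves the first bound in (i). The second follows from $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$.

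The function $\psi$ is the characteristic function of a compound Poisson variable $\Xi$. If $w$ is integrable and its Fourier transform $\widehat w$ is non-negative, then for every $t_0$,
$$\int\psi(t)w(t-t_0)\,dt=E\{e^{it_0\Xi}\widehat w(\Xi)\}\le E\widehat w(\Xi)=\int\psi w .$$

For (ii), take $w(t)=(1-2|t|/\omega)_+$, which is at least $1/2$ for $|t|\le\omega/4$. By (i), the required integral is at most $2\int e^{-2Vt^2/\pi^2}dt\le8/\sqrt V$.

For (iii), take $w(t)=e^{-|t|}$. By (i) and dominated convergence, $|t|\le\omega/2$ contributes at most $\{\sqrt{2\pi}+o(1)\}/\sqrt V$ to $\int\psi w$. By (ii), the rest contributes $O(e^{-\omega/2}/\sqrt V)$. □

**Lemma A.2.** *Let $ER=0$, $b\to0$, $V\to V_\infty\in[0,\infty]$ and $\theta\to0$. Let $W_\theta$ be independent of $R$, with the law of $W$ reweighted by $e^{\theta W}$. Let $\nu$ be the density of $(W_\theta+R)/\sigma$, where $\sigma=(1+V)^{1/2}$. Let $\nu_\infty$ be the density of $(W+\sqrt{V_\infty}N)/\sqrt{1+V_\infty}$ for an independent standard normal $N$, with $\nu_\infty=\phi$ if $V_\infty=\infty$. Then:*

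*(i) $\|\nu-\nu_\infty\|_\infty\to0$;*

*(ii) $\|\nu'-\nu_\infty'\|_\infty\le o(1)+\{2\phi(0)+o(1)\}\,\sigma\omega|M(\theta+i\omega)|$;*

*(iii) $\nu_\infty$ is positive and uniformly continuous, and its hazard satisfies $h_\infty'>0$ everywhere.*

*Proof.* As $t\to\infty$, uniformly in $|\theta|\le1/2$, Stirling's formula under (M1) and direct calculation under (M2) give, respectively,
$$|M(\theta+it)|\sim\sqrt{2\pi}\,t^{1/2+\theta}e^{-\pi t/2},\qquad|M(\theta+it)|\sim2\pi te^{-\pi t}.\tag{A.1}$$
In particular, $\xi(t)=|M(\theta+it)|/M(\theta)=O(e^{-|t|})$.

By the Lindeberg theorem, the characteristic function of $\nu$ converges pointwise to that of $\nu_\infty$. If $V_\infty<\infty$, then $\xi$ supplies a dominating function, and (i) and (ii) follow by inversion.

Let $V\to\infty$ and $j\in\{0,1\}$. In the unscaled frequency $t$, the inversion integrand for $\nu^{(j)}$ is bounded by $(2\pi)^{-1}\sigma^{j+1}|t|^j\xi(t)\psi(t)$. By Lemma A.1(i), the part $|t|\le\omega/2$ converges uniformly to $\nu_\infty^{(j)}$, and the part $\omega/2\le|t|\le\omega-V^{-1/4}$ is $O(\sigma^2e^{-2\sqrt V/\pi^2})$.

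For $t\ge\omega-V^{-1/4}$, (A.1) gives
$$t^j\xi(t)\le\{1+o(1)\}\,\omega^j\xi(\omega)e^{-|t-\omega|}.$$
By Lemma A.1(iii), this range and its mirror image contribute at most $\{\sqrt{2/\pi}+o(1)\}(\sigma\omega)^j\xi(\omega)$. Since $\sqrt{2/\pi}=2\phi(0)$, this proves (i) and (ii).

The density $\nu_\infty$ is positive, and it is log-concave because convolution preserves log-concavity. Its characteristic function decays exponentially, so it is uniformly continuous and real analytic. With $l=\log\nu_\infty$,
$$\frac{h_\infty'(x)}{h_\infty(x)}=\frac1{S_\infty(x)}\int_x^\infty\{l'(x)-l'(y)\}\nu_\infty(y)\,dy\ge0 .$$
Equality would make $l$ affine on a half-line, and hence on $\mathbb R$. This is impossible for a density. □

For the last lemma, recall that $\Psi'(z)=\sum_{j\ge0}(z+j)^{-2}$. For $\theta>0$ we have $\Psi(\theta)\le\log\theta$ and $\theta^{-1}\le\Psi'(\theta)\le\theta^{-1}+\theta^{-2}$.

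**Lemma A.3.** *Let $\theta>0$, $t\ne0$ and $a_\theta(t)=|\Gamma(\theta+it)|/\Gamma(\theta)$.*

*(i) With an absolute constant in the remainder,*
$$\log\frac{\Gamma(\theta+it)}{\Gamma(\theta)}=it\Psi(\theta)-\frac{t^2\Psi'(\theta)}2+O\Big(\frac{|t|^3\Psi'(\theta)}\theta\Big).$$

*(ii) We have*
$$a_\theta(t)\le\exp\Big\{-\frac{t^2}{2(\theta+|t|)}\Big\},\qquad a_\theta(t)\le\frac\theta{|t|}\exp\Big\{-\frac{t^2}{2(\theta+1+|t|)}\Big\}.$$

*Proof.* Part (i) is Taylor's formula, with $|\Psi''(\theta+it)|\le2\sum_j(\theta+j)^{-3}\le2\Psi'(\theta)/\theta$. The product formula for $\Gamma$ gives
$$-2\log a_\theta(t)=\sum_{j\ge0}\log\Big\{1+\frac{t^2}{(\theta+j)^2}\Big\}\ge\int_\theta^\infty\frac{t^2\,dx}{(x+|t|)^2}=\frac{t^2}{\theta+|t|}.$$
The second bound follows from $a_\theta(t)=\theta a_{\theta+1}(t)/|\theta+it|$. □
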